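\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\M{\mathfrak{M}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cZ{\mathcal{Z}}
\def\sd{\mathsf{d}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\Ch{\mathrm{Ch}}
\def\Ai{\mathrm{Ai}}
\def\la{\langle}
\def\ra{\rangle}

\title{\bf Cores of Dirichlet forms for arbitrary random point fields,\\
and a sharp tail condition for polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every random point field on $\R^d$, we prove that the Sobolev space of the
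$\ell^2$-matching distance is the domain of a quasi-regular Dirichlet form, and that
exponentials of linear statistics span a core. No absolute continuity, closability or
moment bound is assumed. When the usual gradient form on local smooth functions is
closable, this Dirichlet form is its closure. Polynomials are also a core, provided that
the tail probabilities of the particle numbers in balls define determinate moment
problems. This condition is necessary and sufficient for polynomials to be a core for all
fields whose particle numbers are stochastically dominated by the given ones. These
results strengthen a theorem of Osada and Tanemura and correct its statement about
polynomials, which can fail under their hypotheses. Their application to the sine and
Airy fields remains valid.
\end{abstract}

\section{Introduction.}

The eigenvalues of a large Gaussian Hermitian matrix, magnified in the bulk or at the edge
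of the spectrum, converge to the determinantal random point fields $\mu_{\sin}$ and
$\mu_{\Ai}$ with kernels
\[
\frac{\sin(x-y)}{\pi(x-y)}
\qquad\text{and}\qquad
\frac{\Ai(x)\Ai'(y)-\Ai'(x)\Ai(y)}{x-y}.
\]
Each field is the equilibrium state of infinitely many Brownian particles with logarithmic
repulsion. In the bulk the motion is formally
\[
dX_j(t)=dB_j(t)+\sum_{k\ne j}\frac{dt}{X_j(t)-X_k(t)}.
\]

Such dynamics can be obtained from space-time correlation functions \cite{Spo,KT} or from
Dirichlet forms \cite{O96,O13a,O13b}. The first method identifies the energy of
polynomials in linear statistics. The second starts from all local smooth functions. A
third class, the bounded cylinder functions, is used for Gibbs measures in \cite{Y,AKR}.
To compare the constructions, Osada and Tanemura \cite{OT} stated that the three classes
have the same closure. They assumed that the field $\mu$ has locally $L^p$ correlation
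functions of all orders, and that the gradient form is closable with quasi-regular
closure. These are conditions (A.0) and (A.1) of Section~\ref{s:main}.

There is a fourth candidate for the domain, whose definition uses no test functions. It is
the Sobolev space $W^{1,2}(\mu)$ of the $\ell^2$-matching distance, equipped with the
Cheeger energy. Erbar and Huesmann \cite{EH} identified this energy with the gradient form
for Poisson fields. Dello Schiavo and Suzuki \cite{DS} did so under absolute continuity
and closability assumptions, over very general base spaces. More recently, Suzuki
\cite[Theorem 4.1]{Suz} identified it with the form generated by local Lipschitz
functions, assuming that the conditional laws of $\mu$ in balls are absolutely continuous
and have closable forms. For $d=1$, under a further mild assumption, he also identified it
with the closure of the local smooth functions \cite[Theorem 4.9]{Suz}.

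In this paper we prove the following for fields on $\R^d$, in every dimension $d$.

\smallskip\noindent
(i) For {\em every} $\mu$, the Cheeger energy is a quasi-regular Dirichlet form, and
exponentials of linear statistics span a core. It is the closure of the gradient form
whenever the latter is closable (Theorem~\ref{t:1}). Thus, for bounded cylinder functions
of finite energy, the density theorem of \cite{OT} needs neither (A.0) nor (A.1), and it
extends to all of $W^{1,2}(\mu)$.

\smallskip\noindent
(ii) Polynomials are a core as well under a condition (M), which concerns only the tails
of the particle numbers in balls. It suffices that the integral of the $n$-point
correlation function over each ball be at most $C^n n^{2n}$, with $C$ depending on the
ball (Theorem~\ref{t:2}).

\smallskip\noindent
(iii) No weaker upper bound on these tails suffices, even under (A.0) and (A.1). Moreover
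$n^{2n}$ cannot be replaced by $n^{\kappa n}$ for any $\kappa>2$, even among mixed Poisson
fields (Theorem~\ref{t:3}). In particular, the assertion of \cite{OT} about polynomials is
false under (A.0) and (A.1) alone.

\smallskip
The fields $\mu_{\sin}$ and $\mu_{\Ai}$ satisfy (M), so the application made in \cite{OT}
stands. We do not claim that (M) is necessary for each individual $\mu$. We also do not
treat operator cores, or the comparison with the lower Dirichlet form of \cite{KOT}.

\section{Preliminaries}

Let $\M$ be the Polish space of configurations $\xi=\sum_i\delta_{x_i}$ on $\R^d$, with
the vague topology. Finite configurations and multiple points are allowed. A random point
field is a Borel probability $\mu$ on $\M$. We work on $\R^d$, as does the proof in
\cite{OT}. A field on a closed subset is regarded as a field on $\R^d$, and smooth
functions are then understood as restrictions. We write
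\[
S_r=\{|x|<r\},\qquad N_r(\xi)=\xi(S_r),\qquad \xi_K=\xi(\cdot\cap K),\qquad
\la\phi,\xi\ra=\int\phi\,d\xi ,
\]
and $\N_0=\{0\}\cup\N$. The norm of $L^2(\mu)$ is denoted by $\|\cdot\|$.

Let $\cD_\infty$ be the set of local smooth functions. Thus $f\in\cD_\infty$ if
$f(\xi)=f(\xi_K)$ for some compact $K$ and each
$\check f_k(x_1,\dots,x_k)=f(\sum_{i\le k}\delta_{x_i})$ is smooth on $(\R^d)^k$. For a
particle $x$ of $\xi$, let $\nabla f(x,\xi)$ be the gradient of
$y\mapsto f(\xi-\delta_x+\delta_y)$ at $y=x$. For $\R^d$-valued functions $v,w$ of
$(x,\xi)$ put
\[
(v\cdot w)(\xi)=\sum_i v(x_i,\xi)\cdot w(x_i,\xi),\qquad |v|=(v\cdot v)^{1/2}.
\]
Let $\cH=L^2(\xi(dx)\mu(d\xi);\R^d)$, so that $(v,w)_\cH=\int v\cdot w\,d\mu$. The
gradient form is given by
\[
\cE^\mu(f,g)=\tfrac12(\nabla f,\nabla g)_\cH,\qquad
\|f\|_1^2=\|f\|^2+\cE^\mu(f,f),\qquad
\cD_\infty^\mu=\{f\in\cD_\infty:\|f\|_1<\infty\}.
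\]
Here $\|\cdot\|_1$ is a seminorm on functions, not on $\mu$-classes. The form is
{\em closable} on a subspace of $\cD^\mu_\infty$ if, for $f_n$ in that subspace,
$\|f_n\|\to0$ and $\nabla f_n\to v$ in $\cH$ imply $v=0$.

Consider the functions
\begin{equation}\label{cyl}
Q(\la\phi_1,\xi\ra,\dots,\la\phi_\ell,\xi\ra),\qquad \phi_k\in C_0^\infty(\R^d).
\end{equation}
We write $\cP$ for those with $Q$ a polynomial, and $\cP_0$ for those with
$Q\in C_b^\infty(\R^\ell)$. We also use the algebra
\[
\cP_e=\operatorname{span}\{e_\phi:0\le\phi\in C_0^\infty(\R^d)\}\subset\cP_0,
\qquad e_\phi(\xi)=e^{-\la\phi,\xi\ra}.
\]
It contains the constants and generates the Borel $\sigma$-field. By the monotone class
theorem, a function in $L^1(\mu)$ whose integral against every element of $\cP_e$ vanishes
is zero. In particular $\cP_e$ is dense in $L^2(\mu)$.

For $0\le\phi\in C_0^\infty(\R^d)$, Taylor's formula gives a constant $c_\phi>0$ such that
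\begin{equation}\label{gl}
|\nabla\phi|^2\le c_\phi\,\phi,\qquad\text{and hence}\qquad
|\nabla\la\phi,\cdot\ra|^2\le c_\phi\,\la\phi,\cdot\ra .
\end{equation}
Let $\cD_b$ be the algebra of $f\in\cD_\infty$ such that $f$ and $|\nabla f|$ are bounded.
By \eqref{gl}, $\cP_e\subset\cD_b\subset\cD^\mu_\infty$ for every $\mu$.

For $F\in C_0^\infty((\R^d)^n)$ let
$\Sigma_nF(\xi)=\sum F(x_{i_1},\dots,x_{i_n})$, the sum being over ordered tuples of
distinct indices. Then
\begin{equation}\label{prod}
\la\psi,\cdot\ra\,\Sigma_n(\psi_1\otimes\cdots\otimes\psi_n)
=\Sigma_{n+1}(\psi_1\otimes\cdots\otimes\psi_n\otimes\psi)
+\sum_{j=1}^n\Sigma_n(\psi_1\otimes\cdots\otimes\psi_j\psi\otimes\cdots\otimes\psi_n).
\end{equation}
By induction, $\cP$ is the span of the constants and the functions
$\Sigma_n(\psi_1\otimes\cdots\otimes\psi_n)$ with $\psi_j\in C_0^\infty(\R^d)$.

\medskip
We next recall the Sobolev space, following Ambrosio, Gigli and Savar\'e \cite{AGS}. The
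matching distance is
\[
\sd(\xi,\eta)=\inf\Big\{\Big(\sum_i|x_i-y_i|^2\Big)^{1/2}:\
\xi=\sum_i\delta_{x_i},\ \eta=\sum_i\delta_{y_i}\Big\}\in[0,\infty],
\]
where the two labelings have the same index set. It is lower semicontinuous \cite{RS}. A
curve $\gamma\in C([0,1];\M)$ is {\em absolutely continuous} if, for some
$0\le w\in L^1(0,1)$,
\begin{equation}\label{ac}
\sd(\gamma_s,\gamma_t)\le\int_s^t w(a)\,da\qquad(0\le s\le t\le1).
\end{equation}
The a.e.\ smallest such $w$ is the metric speed $|\dot\gamma|$.

A {\em test plan} is a probability $\bP$ on $C([0,1];\M)$, carried by absolutely
continuous curves, such that $\int\!\int_0^1|\dot\gamma_t|^2dt\,d\bP<\infty$ and the law
of $\gamma_t$ is at most $C\mu$, with $C$ independent of $t$. A function
$0\le G\in L^2(\mu)$ is a {\em weak upper gradient} of $f\in L^2(\mu)$ if
\begin{equation}\label{wug}
\int|f(\gamma_1)-f(\gamma_0)|\,d\bP\le\int\!\!\int_0^1G(\gamma_t)|\dot\gamma_t|\,dt\,d\bP
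\qquad\text{for every test plan }\bP .
\end{equation}
Let $W^{1,2}(\mu)$ be the set of $f\in L^2(\mu)$ having a weak upper gradient. The Cheeger
energy is $\Ch^\mu(f)=\frac12\inf_G\|G\|^2$. Nothing in this definition makes $\Ch^\mu$ a
quadratic form. By a {\em core} we mean a subspace that is dense for the norm
$(\|f\|^2+\Ch^\mu(f))^{1/2}$.

For the Wasserstein space of probability measures, Fornasier, Savar\'e and Sodini
\cite{FSS} proved that cylinder functions are dense in energy for an arbitrary reference
measure. Theorem~\ref{t:1} is a counterpart for configurations of possibly infinite mass.
Savar\'e \cite{Sav} gives an abstract density theorem for algebras that recover an
extended distance. Under various assumptions on $\mu$, quasi-regularity was proved in
\cite{O96,Y,MR2,DS}, and Rademacher theorems in \cite{RS,DS}. Our terminology for
Dirichlet forms is that of \cite{MR}.

\section{Main results.}\label{s:main}

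The hypotheses of \cite[Theorem 3.1]{OT} are the following.

\medskip\noindent
(A.0)\quad For each $n$, $\mu$ has an $n$-point correlation function $\rho^n$, which is
locally in $L^p$ for some $p>1$.

\smallskip\noindent
(A.1)\quad $(\cE^\mu,\cD^\mu_\infty)$ is closable, with a quasi-regular Dirichlet form
$(\cE^\mu,\cD^\mu)$ as closure.

\medskip\noindent
Our first theorem uses neither.

\begin{thm}\label{t:1}
Let $\mu$ be any random point field on $\R^d$.
\begin{enumerate}
\item[\rm(i)] Each $f\in W^{1,2}(\mu)$ has a $\mu$-a.e.\ smallest weak upper gradient
$G_f$. The energy $\Ch^\mu$ is the quadratic form of a local quasi-regular Dirichlet form
on $L^2(\mu)$ with domain $W^{1,2}(\mu)$. This domain contains $\cD^\mu_\infty$.
\item[\rm(ii)] $\cP_e$ is $\|\cdot\|_1$-dense in $\cD^\mu_\infty$, and it is a core of
$\Ch^\mu$. More precisely, for each $f\in W^{1,2}(\mu)$ there are $f_n\in\cP_e$ with
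\[
\|f_n-f\|\to0,\qquad \Ch^\mu(f_n-f)\to0,\qquad \big\||\nabla f_n|-G_f\big\|\to0 .
\]
\item[\rm(iii)] The following are equivalent: $\cE^\mu$ is closable on $\cP_e$; it is
closable on $\cD^\mu_\infty$; and $\cE^\mu(f,f)=\Ch^\mu(f)$ for all
$f\in\cD^\mu_\infty$. In that case both closures equal $(\Ch^\mu,W^{1,2}(\mu))$, and
{\rm(A.1)} holds.
\end{enumerate}
\end{thm}

Parts (ii) and (iii) then hold for every space between $\cP_e$ and $\cD_\infty^\mu$. One
such space is $\cP_0\cap\cD^\mu_\infty$, which equals $\cP_0$ when all $N_r$ are
integrable.

To treat polynomials, we introduce the tail measures
\[
\tau_r=\tau_r^\mu=\sum_{n=0}^\infty\mu(N_r\ge n)\,\delta_n .
\]
The measure $\tau_r$ has finite moments of all orders if and only if $N_r$ does. A measure
on $\R$ with finite moments is {\em determinate} if no other positive measure on $\R$ has
the same moments. Our condition is:

\medskip\noindent
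(M)\quad For every $r\in\N$, the measure $\tau_r$ has finite moments and is determinate.

\begin{thm}\label{t:2}
Suppose that $\mu$ satisfies {\rm(M)}. Then $\cP\subset\cD_\infty^\mu$, and parts
{\rm(ii)} and {\rm(iii)} of Theorem~\ref{t:1} hold with $\cP$ in place of $\cP_e$.
Condition {\rm(M)} holds if
\begin{equation}\label{car}
\sum_{k=1}^\infty\Big(\int N_r^k\,d\mu\Big)^{-1/(2k)}=\infty\qquad\text{for all }r\in\N .
\end{equation}
In particular it holds if $\mu$ has correlation functions with
\begin{equation}\label{len}
\int_{S_r^n}\rho^n\,dx_1\cdots dx_n\le C_r^n\,n^{2n}\qquad\text{for all }r,n\in\N .
\end{equation}
\end{thm}

Growth conditions of this kind go back to Lenard's work \cite{Len} on whether correlation
functions determine a field. The next theorem shows that (M) is the exact condition on the
tails. We write $\nu\preceq\mu$ if $\nu(N_r\ge n)\le\mu(N_r\ge n)$ for all $r,n\in\N$.

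\begin{thm}\label{t:3}
{\rm(i)} Suppose that every $N_r$ has finite moments of all orders under $\mu$. Then the
following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\mu$ satisfies {\rm(M)}.
\item[\rm(b)] $\cP$ is a core of $\Ch^\nu$ for every $\nu\preceq\mu$.
\item[\rm(c)] $\cP$ is dense in $L^2(\nu)$ for every $\nu\preceq\mu$ satisfying
{\rm(A.0)} and {\rm(A.1)}.
\end{enumerate}
{\rm(ii)} For each $\kappa>2$ there is a translation invariant mixed Poisson field $\mu$
which satisfies {\rm(A.0)} and {\rm(A.1)}, has constant correlation functions
$\rho^n\le C^nn^{\kappa n}$, and for which $\cP$ is not dense in $L^2(\mu)$.
\end{thm}

In (ii) the closure of $\cP$ is strictly smaller than $\cD^\mu$, because $\cD^\mu$ is
dense in $L^2(\mu)$. The step of \cite{OT} that fails is the convergence of the truncated
M\"obius expansions $f_{[m]}$ to $f$. The cut-off used there must be chosen for
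$f-f_{[m]}$, while $m$ must be chosen after the cut-off.

We now return to the fields of random matrix theory.

\begin{cor}\label{c}
Let $\mu$ be a determinantal field on $\R^d$ with a Hermitian, locally trace class kernel,
or the $\mathrm{Sine}_\beta$ field with any $\beta>0$. Then $\cP$ is a core of
$(\Ch^\mu,W^{1,2}(\mu))$. For $\mu_{\sin}$ and $\mu_{\Ai}$, the closures of $\cE^\mu$ on
$\cP$, $\cP_0$ and $\cD^\mu_\infty$ all equal this form.
\end{cor}

\begin{proof}
In the determinantal case, Hadamard's inequality gives
$\int_{S_r^n}\rho^n\le(\int_{S_r}\rho^1)^n$, so \eqref{len} holds. For
$\mathrm{Sine}_\beta$, the probability of at least $n$ points in a fixed interval is
$\exp(-\frac\beta2n^2\log n+O(n^2))$ by \cite{HV}. Hence $\int N_r^k\,d\mu\le C_r\,k!$,
and \eqref{car} holds. The forms for $\mu_{\sin}$ and $\mu_{\Ai}$ are closable by
\cite{O13a,O13b}. Now apply Theorems~\ref{t:1} and \ref{t:2}.
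\end{proof}

\section{Proof of Theorem \ref{t:1}.}

We begin with an approximation that does not involve $\mu$. The M\"obius expansion in its
proof is taken from \cite{OT}, but we use it only where the number of particles is
bounded. For a bounded open set $U$ and $m\in\N$, put
\[
\|f\|_{U,m}=\sup\{|f(\xi)|+|\nabla f|(\xi):\ \xi(U)\le m\}.
\]

\begin{lem}\label{l:unif}
Let $f\in\cD_\infty$ satisfy $f(\xi)=f(\xi_K)$ for a compact $K\subset U$. For every $m$
there are $p_j\in\cP_e$ with $\|f-p_j\|_{U,m}\to0$.
\end{lem}

\begin{proof}
Let $\cA$ be the closure of $\cP_e$ in $\cD_\infty$ for $\|\cdot\|_{U,m}$. This seminorm
is submultiplicative and finite on $\cP_e$, so $\cA$ is an algebra. If
$0\le\phi\in C_0^\infty(U)$, then $(1-e_{\varepsilon\phi})/\varepsilon\to\la\phi,\cdot\ra$
in this seminorm as $\varepsilon\downarrow0$. Taking differences,
$\la\psi,\cdot\ra\in\cA$ for all $\psi\in C_0^\infty(U)$. By \eqref{prod},
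$\Sigma_n(\psi_1\otimes\cdots\otimes\psi_n)\in\cA$ for $\psi_j\in C_0^\infty(U)$. These
tensor products span a $C^1$-dense subspace of $C_0^\infty(U^n)$, and
$\|\Sigma_nF\|_{U,m}\le C_{n,m}\|F\|_{C^1}$ on that space. Hence $\Sigma_nF\in\cA$ for all
$F\in C_0^\infty(U^n)$.

Now set
\[
\widehat f_n(x_1,\dots,x_n)=\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}
f\Big(\sum_{i\in I}\delta_{x_i}\Big).
\]
This function is smooth and symmetric. It vanishes if some $x_i\notin K$, since the terms
then cancel in pairs. So $\widehat f_n\in C_0^\infty(U^n)$ for $n\ge1$. M\"obius inversion
gives the locally finite expansion
$f=f(\emptyset)+\sum_{n\ge1}\Sigma_n\widehat f_n/n!$. Where $\xi(U)\le m$, the terms with
$n>m$ vanish together with their gradients. Therefore $f\in\cA$.
\end{proof}

Fix a smooth $h:\R\to[0,1]$ with $h(0)=1$ and $h=0$ on $[1,\infty)$. For
$0\le\chi\in C_0^\infty(\R^d)$ put $h_{\chi,m}(\xi)=h(\la\chi,\xi\ra/m)$. Its gradient
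vanishes where $\la\chi,\xi\ra\ge m$. Hence, by \eqref{gl},
\begin{equation}\label{cut}
|\nabla h_{\chi,m}|^2\le C_\chi/m,\qquad h_{\chi,m}\to1\ \text{ pointwise as }m\to\infty .
\end{equation}

\begin{lem}\label{l:dense}
For every $\mu$, the algebra $\cP_e$ is $\|\cdot\|_1$-dense in $\cD^\mu_\infty$.
\end{lem}

\begin{proof}
Let $f\in\cD^\mu_\infty$. By dominated convergence $\|j\tanh(f/j)-f\|_1\to0$, so we may
assume that $f$ is bounded. Take $K\subset U$ as in Lemma~\ref{l:unif}, and
$0\le\chi\in C_0^\infty(\R^d)$ with $\chi=1$ on $U$. By \eqref{cut},
$\|h_{\chi,m}f-f\|_1\to0$.

Fix $m$. The function $h_{\chi,m}$ and its gradient are bounded, and they vanish where
$\xi(U)>m$. Thus $\|h_{\chi,m}(f-p)\|_1\le C\|f-p\|_{U,m}$ for $p\in\cP_e$. By
Lemma~\ref{l:unif}, it remains to approximate $h_{\chi,m}p$.

We have $h_{\chi,m}=H(e_\chi)$, where $H(s)=h(-m^{-1}\log s)$ vanishes near $0$ and is
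smooth on $[0,1]$. Choose polynomials $H_j\to H$ in $C^1[0,1]$. Then
$H_j(e_\chi)p\in\cP_e$. Since $e_\chi,p\in\cD_b$, these functions converge to
$h_{\chi,m}p$ uniformly on $\M$, together with their gradients.
\end{proof}

The next two lemmas relate smooth functions to the matching distance. The functions $F_r$
below are the partial matching distances of \cite{Suz}; related localizations appear in
\cite{RS}.

\begin{lem}\label{l:dist}
For all $\xi,\eta\in\M$,
\[
\sd(\xi,\eta)\le\sup\{u(\xi)-u(\eta):\ u\in\cD_\infty,\ |\nabla u|\le1\text{ on }\M\}.
\]
\end{lem}

\begin{proof}
Fix $\eta$ and put $b_r(x)=\max(r-|x|,0)$. For $\zeta\in\M$ define $F_r(\zeta)\ge0$ by
\[
F_r(\zeta)^2=\inf\Big\{\sum_{\text{pairs }(x,y)}|x-y|^2
+\sum_{\text{unpaired }z}b_r(z)^2\Big\}.
\]
The infimum is over finite partial matchings between the particles of $\zeta$ and those of
$\eta$. The second sum runs over the unpaired particles of both configurations. If
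$x\notin S_r$, then $b_r(x)=0$ and $|x-y|\ge b_r(y)$. So breaking a pair with a member
outside $S_r$ does not increase the cost. Hence the infimum is attained, and
$F_r(\zeta)=F_r(\zeta_{S_r})$. Clearly $F_r(\eta)=0$.

For $\zeta=\sum_{i\le k}\delta_{x_i}$ and a fixed matching of the indices, the square root
of the cost is $1$-Lipschitz in $(x_1,\dots,x_k)\in\R^{dk}$. So is the infimum $F_r$. Let
$Z_i$ be independent, with a common smooth density supported in $S_1$. For
$0<\varepsilon<1$ put
\[
u_{r,\varepsilon}\Big(\sum_i\delta_{x_i}\Big)
=\bE\,F_r\Big(\sum_i\delta_{x_i+\varepsilon Z_i}\Big).
\]
This function depends only on the particles in $S_{r+1}$. On each $\R^{dk}$ it is a
mollification of a $1$-Lipschitz function. Therefore $u_{r,\varepsilon}\in\cD_\infty$,
$|\nabla u_{r,\varepsilon}|\le1$, and
$|u_{r,\varepsilon}-F_r|\le\varepsilon N_{r+1}^{1/2}$. It follows that the supremum in the
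lemma is at least $L=\sup_rF_r(\xi)$.

Suppose $L<\infty$, and take an optimal matching for each $F_r(\xi)$, $r\in\N$. A particle
$z$ of $\xi$ or $\eta$ has a partner as soon as $r>|z|+L$, and the partner lies within
distance $L$. There are only finitely many candidates for it. Along a diagonal
subsequence, the partner of every particle is eventually constant. The limit is a
bijection between the particles of $\xi$ and $\eta$, of cost at most $L^2$ by Fatou's
lemma. Thus $\sd(\xi,\eta)\le L$.
\end{proof}

\begin{lem}\label{l:curve}
Let $\gamma\in C([0,1];\M)$ and $0\le w\in L^1(0,1)$. Consider the inequality
\begin{equation}\label{ug}
|u(\gamma_t)-u(\gamma_s)|\le\int_s^t|\nabla u|(\gamma_a)\,w(a)\,da
\qquad(0\le s\le t\le1).
\end{equation}
The following are equivalent:
{\rm(a)} \eqref{ac} holds;
{\rm(b)} \eqref{ug} holds for all $u=\la\phi,\cdot\ra$ with $\phi\in C_0^\infty(\R^d)$;
{\rm(c)} \eqref{ug} holds for all $u\in\cD_\infty$.
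\end{lem}

\begin{proof}
By vague continuity, $t\mapsto\la|\nabla\phi|^2,\gamma_t\ra$ is continuous, and
$\sup_t\gamma_t(U)<\infty$ for every bounded $U$.

Assume (a). Taylor's formula and the Schwarz inequality give
\[
|\la\phi,\eta\ra-\la\phi,\xi\ra|
\le\la|\nabla\phi|^2,\xi\ra^{1/2}\,\sd(\xi,\eta)+C_\phi\,\sd(\xi,\eta)^2
\]
whenever $\sd(\xi,\eta)<\infty$. Sum this along a partition of $[s,t]$ and let the mesh
tend to $0$. The sum of the quadratic terms tends to $0$, and we obtain (b).

Assume (b), and let $u\in\cP_e$ be written as in \eqref{cyl}. The functions
$\la\phi_k,\gamma_\cdot\ra$, and hence $u\circ\gamma$, are absolutely continuous. Let $t$
be a Lebesgue point of $w$ at which all $\la\phi_k,\gamma_\cdot\ra$ are differentiable.
Put $\phi=\sum_k(\partial_kQ)\phi_k$, with $\partial_kQ$ evaluated at
$(\la\phi_j,\gamma_t\ra)_j$. Then $u\circ\gamma$ and $\la\phi,\gamma_\cdot\ra$ have the
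same derivative at $t$. By (b) its modulus is at most
$\la|\nabla\phi|^2,\gamma_t\ra^{1/2}w(t)=|\nabla u|(\gamma_t)w(t)$. This proves \eqref{ug}
on $\cP_e$. Lemma~\ref{l:unif}, with $m\ge\sup_t\gamma_t(U)$, extends it to $\cD_\infty$.

Finally, (c) implies (a) by Lemma~\ref{l:dist}.
\end{proof}

Since $\nabla$ need not be closable, we project out its non-closable part. For measures on
Euclidean spaces this construction is familiar from \cite{BBS}. Let $\cG$ be the closure
of $\{(f,\nabla f):f\in\cD^\mu_\infty\}$ in $L^2(\mu)\times\cH$. Put
\[
\cZ=\{v:(0,v)\in\cG\},\qquad \cF=\{f:(f,v)\in\cG\text{ for some }v\},
\]
and let $\Pi$ be the orthogonal projection of $\cH$ onto $\cZ^\perp$. For $(f,v)\in\cG$,
the vector $Df=\Pi v$ depends only on $f$. The graph of $D$ is
$\cG\cap(L^2(\mu)\times\cZ^\perp)$, so $D$ is a closed, densely defined operator. By
Lemma~\ref{l:dense}, each $f\in\cF$ admits $f_n\in\cP_e$ with
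\begin{equation}\label{app}
f_n\to f\ \text{ in }L^2(\mu),\qquad
\nabla f_n\to Df\ \text{ and }\ Df_n=\Pi\nabla f_n\to Df\ \text{ in }\cH .
\end{equation}

\begin{lem}\label{l:form}
We have
\begin{equation}\label{perp}
\cZ^\perp=\{w\in\cH:\ v\cdot w=0\ \ \mu\text{-a.e., for each }v\in\cZ\}.
\end{equation}
The form $\cQ(f,g)=\frac12(Df,Dg)_\cH$ with domain $\cF$ is a local quasi-regular
Dirichlet form.
\end{lem}

\begin{proof}
Let $v\in\cZ$, and take $f_n\in\cD_\infty^\mu$ with $(f_n,\nabla f_n)\to(0,v)$. For
$u\in\cP_e$ we have $(uf_n,\nabla(uf_n))\to(0,uv)$, so $uv\in\cZ$. If $w\in\cZ^\perp$, it
follows that $\int u\,(v\cdot w)\,d\mu=0$ for all $u\in\cP_e$, and so $v\cdot w=0$ a.e.
This proves \eqref{perp}. In particular, $\cZ^\perp$ is stable under multiplication by
$L^\infty(\mu)$.

Let $\Phi\in C^\infty(\R)$ have a bounded derivative. Applying $\Phi$ to an a.e.\
convergent subsequence in \eqref{app} gives $(\Phi(f),\Phi'(f)Df)\in\cG$. Hence
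$D\Phi(f)=\Phi'(f)Df$, and the closed form $\cQ$ is Markovian. Now take
$\Phi_j(s)=j^{-1}\tanh(js)$. Then $\Phi_j(f)\to0$ and
$D\Phi_j(f)\to\mathbf 1_{\{f=0\}}Df$. Since $D$ is closed, $Df=0$ a.e.\ on $\{f=0\}$. Thus
$\cQ(f,g)=0$ whenever $fg=0$, which gives locality.

The core $\cP_e$ consists of continuous functions, and countably many of them separate
points. By \cite[Chapters III.2 and IV.3]{MR}, quasi-regularity follows once we find
compact sets whose complements have arbitrarily small capacity. Choose
$0\le\chi_r\in C_0^\infty(\R^d)$ with $\chi_r=1$ on $S_r$. Given $\varepsilon>0$,
\eqref{cut} provides integers $m_r$ with
$\sum_r\|1-h_{\chi_r,m_r}\|_1<\varepsilon$. The set
$\{\xi:\la\chi_r,\xi\ra\le m_r\text{ for all }r\in\N\}$ is compact. Outside it,
$\sum_r(1-h_{\chi_r,m_r})\ge1$. Since $\cQ\le\cE^\mu$ on $\cD_\infty^\mu$, this series
converges in $\cF$ to an element of norm less than $\varepsilon$. So the complement has
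capacity at most $\varepsilon^2$.
\end{proof}

It remains to identify $\cQ$ with $\Ch^\mu$. We argue by duality, turning vector fields
with bounded divergence into test plans. This strategy is known in metric analysis; see
\cite{AES,LP}. We use the superposition principle of Ambrosio and Trevisan
\cite[Theorem 7.1]{AT} in the following form.

\medskip\noindent
{\em Let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous family of probabilities on
$\R^{\N}$. Let $c_t^k(y)$, $k\in\N$, be Borel in $(t,y)$, with
$\int_0^1\!\int|c^k_t|\,d\nu_t\,dt<\infty$ for each $k$. Suppose that
\[
\frac d{dt}\int\psi\,d\nu_t=\int\sum_kc_t^k\,\partial_k\psi\,d\nu_t
\]
in the sense of distributions, for every bounded $C^1$ function $\psi$ of finitely many
coordinates with bounded gradient. Then there is a probability on $C([0,1];\R^\N)$ with
marginals $\nu_t$, carried by curves whose coordinates are absolutely continuous and
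satisfy $\dot y^k_t=c^k_t(y_t)$ for a.e.\ $t$.}

\begin{lem}\label{l:sup}
Let $g\in L^\infty(\mu)$ and $v\in\cH$ satisfy $\int gu\,d\mu=(v,\nabla u)_\cH$ for all
$u\in\cD_b$. If $G$ is a weak upper gradient of $f$, then
\[
\int fg\,d\mu\le\int G\,|v|\,d\mu .
\]
\end{lem}

\begin{proof}
Take Borel versions. By scaling we may assume $|g|\le1/2$. The choice $u=1$ gives
$\int g\,d\mu=0$. So $\mu_t=(1+tg)\mu$, $0\le t\le1$, are probabilities bounded by $2\mu$.
With $v_t=v/(1+tg)$ we have
\begin{equation}\label{ce}
\frac d{dt}\int u\,d\mu_t=\int v_t\cdot\nabla u\,d\mu_t\qquad(u\in\cD_b).
\end{equation}

Choose a sequence of nonnegative $\phi_k\in C_0^\infty(\R^d)$ which contains, for each
$r\in\N$, a $C^1$-dense subset of the nonnegative functions in $C_0^\infty(S_r)$. Put
\[
u_k=(1+\la\phi_k,\cdot\ra)^{1/2},\qquad \iota=(u_k)_{k\in\N}:\M\to\R^\N .
\]
The map $\iota$ is continuous and injective. If $\iota(\xi_j)$ converges, then the $\xi_j$
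have bounded mass on each ball and only one vague limit point, so they converge in $\M$.
Hence $\iota$ is a homeomorphism onto a closed set.

By \eqref{gl}, each $|\nabla u_k|$ is bounded; this is why no moment of $\mu$ is needed.
Let $\nu_t=\mu_t\circ\iota^{-1}$. Define $c^k_t=(v_t\cdot\nabla u_k)\circ\iota^{-1}$ on
$\iota(\M)$, and $c^k_t=0$ elsewhere. Then $\int|c_t^k|\,d\nu_t\le C_k\int|v|\,d\mu$. For
$\psi\in C_b^\infty(\R^n)$ we have $\psi(u_1,\dots,u_n)\in\cD_b$, so \eqref{ce} gives the
continuity equation for $\psi$. Mollification and dominated convergence extend it to
bounded $C^1$ functions with bounded gradient. Thus the superposition principle applies.

Almost every resulting curve lies in $\iota(\M)$ at rational times, and hence at all
times. Pulling back, we get a probability $\bP$ on $C([0,1];\M)$ with marginals $\mu_t$.
Put $w(t)=|v_t|(\gamma_t)$. Then
\[
\int\!\!\int_0^1w(t)^2\,dt\,d\bP=\int_0^1\!\!\int\frac{|v|^2}{1+tg}\,d\mu\,dt
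\le2\|v\|_\cH^2 .
\]
For $\bP$-a.e.\ $\gamma$, differentiating $u_k(\gamma_t)^2$ shows that
\[
\la\phi,\gamma_t\ra-\la\phi,\gamma_s\ra
=\int_s^t\big(v_a\cdot\nabla\la\phi,\cdot\ra\big)(\gamma_a)\,da
\]
for every $\phi=\phi_k$. By linearity and $C^1$-approximation, using
$\sup_t\gamma_t(S_r)<\infty$, the identity holds for all $\phi\in C_0^\infty(\R^d)$. So
condition (b) of Lemma~\ref{l:curve} is satisfied. Consequently $\gamma$ is absolutely
continuous with $|\dot\gamma|\le w$, and $\bP$ is a test plan. By \eqref{wug},
\[
\int fg\,d\mu=\int\big(f(\gamma_1)-f(\gamma_0)\big)\,d\bP
\le\int_0^1\!\!\int G\,|v_t|\,d\mu_t\,dt=\int G\,|v|\,d\mu .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:1}]
By Lemma~\ref{l:curve}, $|\nabla u|$ is a weak upper gradient of $u\in\cP_e$. For a fixed
test plan, both sides of \eqref{wug} are continuous in
$(f,G)\in L^2(\mu)\times L^2(\mu)$. Hence \eqref{app} shows that $|Df|$ is a weak upper
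gradient of each $f\in\cF$.

Conversely, let $f\in L^2(\mu)$ have a weak upper gradient $G$. We claim that
\begin{equation}\label{key}
f\in\cF,\qquad \int|Df|^2\,d\mu\le\int G^2\,d\mu .
\end{equation}
The truncations of $f$ also have $G$ as a weak upper gradient. A closed form, extended by
$+\infty$, is lower semicontinuous on $L^2(\mu)$. So we may assume that $f$ is bounded.
Let $R_\alpha$ be the resolvent of $\cQ$, and put
\[
f_\alpha=\alpha R_\alpha f,\qquad g=2\alpha(f-f_\alpha),\qquad v=Df_\alpha .
\]
Then $g$ is bounded, by the Markov property, and $(v,Du)_\cH=\int gu\,d\mu$ for $u\in\cF$.
Since $v\in\cZ^\perp$, we have $(v,Du)_\cH=(v,\nabla u)_\cH$ for $u\in\cD_b$. Using
$\int g(f-f_\alpha)\,d\mu\ge0$ and Lemma~\ref{l:sup}, we get
\[
\|Df_\alpha\|_\cH^2=\int gf_\alpha\,d\mu\le\int gf\,d\mu\le\|G\|\,\|Df_\alpha\|_\cH .
\]
As $\alpha\to\infty$ we have $f_\alpha\to f$ in $L^2(\mu)$, and \eqref{key} follows.

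Now replace $\mu$ by $\varrho\mu$, where $\varrho$ is a probability density bounded above
and away from $0$. This changes neither the test plans, nor the weak upper gradients, nor
$\cG$ and $\cZ$. By \eqref{perp}, it does not change $\cZ^\perp$ or $D$ either. So
\eqref{key} gives $\int(G^2-|Df|^2)\varrho\,d\mu\ge0$ for all such $\varrho$. Hence
$|Df|\le G$ a.e.

We have shown that $W^{1,2}(\mu)=\cF$, $G_f=|Df|$ and $\Ch^\mu(f)=\cQ(f,f)$. Part (i) now
follows from Lemma~\ref{l:form}, and part (ii) from Lemma~\ref{l:dense} and \eqref{app}.

By Lemma~\ref{l:dense}, closability on $\cP_e$ and closability on $\cD^\mu_\infty$ both
mean $\cZ=\{0\}$. In that case $D$ is the closure of $\nabla$ on either space. Conversely,
if $\cE^\mu$ agrees with the closed form $\cQ$ on $\cD_\infty^\mu$, then it is closable.
This proves (iii).
\end{proof}

\section{Proof of Theorem \ref{t:2}.}

We use three classical facts about a measure $\sigma$ on $\R$ with finite moments
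\cite{Akh,Sch}. The first two are due to M.~Riesz and the third to Carleman.

\medskip\noindent
(R1)\quad $\sigma$ is determinate if and only if the polynomials are dense in
$L^2((1+x^2)\sigma)$. They are then dense in $L^2(\sigma)$.

\smallskip\noindent
(R2)\quad If $\sigma$ is indeterminate and the polynomials are dense in $L^2(\sigma)$,
then $\sigma$ is carried by the zeros of a nonzero entire function of minimal exponential
type.

\smallskip\noindent
(C)\quad If $\sum_k(\int x^{2k}d\sigma)^{-1/(2k)}=\infty$, then $\sigma$ is determinate.

\begin{lem}\label{l:mom}
Let $\sigma$ have finite moments, and suppose that its support is finite or equal to
$\N_0$. Then $\sigma$ is determinate if and only if the polynomials are dense in
$L^2(\sigma)$.
\end{lem}

\begin{proof}
Both properties hold if the support is finite. By Jensen's formula, a nonzero entire
function of minimal exponential type has $o(R)$ zeros in the disc of radius $R$. So it
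cannot vanish on $\N_0$. Now apply (R1) and (R2).
\end{proof}

The lemma applies to $\tau_r$ whenever its moments are finite, because $\mu(N_r\ge n)$
decreases in $n$.

The next lemma is the main step. It turns an $L^2$-approximation in one integer variable,
with no control of derivatives, into an approximation in $\|\cdot\|_1$. The operator $B$
is a version of Bernstein's operator, defined by thinning the configuration.

\begin{lem}\label{l:thin}
Let $0\le\phi\in C_0^\infty(S_r)$. There are a constant $C$ and a linear map $B$ from the
functions on $\N_0$ to $\cD_\infty$ such that $B\mathbf 1_{\{0\}}=e_\phi$, $B$ maps
polynomials into $\cP$, and for every $\mu$ and $g$,
\begin{equation}\label{thin}
\|Bg\|_1^2\le C\int g^2\,d\tau_r^\mu .
\end{equation}
\end{lem}

\begin{proof}
Let $\theta=1-e^{-\phi}\in C_0^\infty(S_r)$. Since $\theta\ge0$ and $\sup\theta<1$,
\eqref{gl} gives $c>0$ with $|\nabla\theta|^2\le c\,\theta(1-\theta)$. Given
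$\xi=\sum_i\delta_{x_i}$, let $b_i$ be independent $\{0,1\}$-valued variables with means
$\theta_i=\theta(x_i)$. Put
\[
J=\sum_ib_i,\qquad Bg(\xi)=\bE\,g(J).
\]
Note that $J\le N_r(\xi)$ almost surely. The function $Bg$ is local and is affine in each
$\theta_i$, so it belongs to $\cD_\infty$. We have
$B\mathbf 1_{\{0\}}=\prod_i(1-\theta_i)=e_\phi$. For $g(n)=n(n-1)\cdots(n-k+1)$ we have
$Bg=\Sigma_k\theta^{\otimes k}$. Hence $B$ maps polynomials into $\cP$.

Let $\Delta_i=\bE[g(J-b_i+1)-g(J-b_i)]$. Then
\[
\nabla Bg(x_i,\xi)=\Delta_i\,\nabla\theta(x_i),\qquad
\bE[g(J)(b_i-\theta_i)]=\theta_i(1-\theta_i)\Delta_i .
\]
The constant $1$ and the variables $(b_i-\theta_i)/\sqrt{\theta_i(1-\theta_i)}$ with
$\theta_i>0$ are orthonormal. Bessel's inequality therefore yields
\[
(Bg)^2+c^{-1}|\nabla Bg|^2
\le(Bg)^2+\sum_i\theta_i(1-\theta_i)\Delta_i^2
\le\bE\,g(J)^2\le\sum_{n=0}^{N_r(\xi)}g(n)^2 .
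\]
Integration with respect to $\mu$ gives \eqref{thin} with $C=1+c$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:2}]
Assume (M). For $f\in\cP$, both $|f|$ and $|\nabla f|$ are bounded by a polynomial in some
$N_r$. So $\cP\subset\cD^\mu_\infty$. Let $0\le\phi\in C_0^\infty(S_r)$ with $r\in\N$. By
(R1) there are polynomials $g_j\to\mathbf 1_{\{0\}}$ in $L^2(\tau_r)$. By
Lemma~\ref{l:thin}, $Bg_j\in\cP$ and $\|Bg_j-e_\phi\|_1\to0$. Together with
Lemma~\ref{l:dense}, this shows that $\cP$ is $\|\cdot\|_1$-dense in $\cD^\mu_\infty$.
Hence \eqref{app} holds with $f_n\in\cP$, and closability on $\cP$ means $\cZ=\{0\}$. This
proves the first assertion.

Assume \eqref{car}; we may suppose that $N_r$ is not a.s.\ zero. Put
$m_k=\int N_r^k\,d\mu$ and $a_k=m_k^{-1/(2k)}$. All $m_k$ are finite. For $k\ge1$, the
$k$th moment $s_k$ of $\tau_r$ is at most $m_{k+1}$. Therefore
\[
s_k^{-1/(2k)}\ge a_{k+1}^{1+1/k}\ge a_{k+1}/2\qquad\text{whenever }a_{k+1}\ge2^{-k},
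\]
and so $\sum_ks_k^{-1/(2k)}=\infty$. The symmetric measure on $\R$ whose image under
$x\mapsto x^2$ is $\tau_r$ has $2k$th moment $s_k$. By (C) and (R1), the polynomials are
dense in its $L^2$ space. Taking even parts, they are dense in $L^2(\tau_r)$.
Lemma~\ref{l:mom} now gives (M).

Finally, $N^k\le(2k)^k+2^kN(N-1)\cdots(N-k+1)$ for $N\in\N_0$. The integral in
\eqref{len} is the $n$th factorial moment of $N_r$. So \eqref{len} gives
$m_k\le C^kk^{2k}$, which implies \eqref{car}.
\end{proof}

\section{Proof of Theorem \ref{t:3}.}

\begin{proof}[\bf Proof of (i)]
Let $\nu\preceq\mu$, so that $\tau_r^\nu\le\tau_r^\mu$. If $\tau'$ has the same moments as
$\tau^\nu_r$, then $\tau'+\tau_r^\mu-\tau_r^\nu$ has the same moments as $\tau^\mu_r$.
Hence (M) passes from $\mu$ to $\nu$, and Theorem~\ref{t:2} shows that (a) implies (b).
Since $W^{1,2}(\nu)$ is dense in $L^2(\nu)$, (b) implies (c).

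Suppose that (a) fails, and fix $r\in\N$ such that $\tau^\mu_r$ is indeterminate. Then
$T(n)=\mu(N_r\ge n)$ is positive for all $n$. Define a probability $\sigma$ on $\N_0$ by
\[
\sigma(\{n\})=\frac{T(n)}{2(1+n^2)}\quad(n\ge1),
\]
with the remaining mass at $0$. Since $\sum_{n\ge1}(1+n^2)^{-1}<2$ and $T$ is
nonincreasing, we have $\sigma(\{0\})>0$ and $\sigma([n,\infty))\le T(n)$. The moments of
$\sigma$ are finite.

By Lemma~\ref{l:mom}, the polynomials are not dense in $L^2(\tau^\mu_r)$. The measures
$\tau^\mu_r$ and $(1+x^2)\sigma$ are bounded by constant multiples of each other. So
$\sigma$ is indeterminate by (R1). By Lemma~\ref{l:mom} again, there is a nonzero
$a\in L^2(\sigma)$ orthogonal to all polynomials.

Take an open ball $V\subset S_r\setminus S_{r-1}$. Let $\nu$ be the law of the
configuration obtained by drawing $n$ from $\sigma$ and then placing $n$ independent
uniform points in $V$. Then $\nu\preceq\mu$. The correlation functions of $\nu$ are
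constant on $V^k$ and zero elsewhere, so (A.0) holds. On $\{N_r=n\}$ the form $\cE^\nu$ is
a multiple of the Dirichlet integral on $V^n$. The gradient is closable in each
$L^2(V^n)$, so $\cE^\nu$ is closable. By Theorem~\ref{t:1}(iii), (A.1) holds.

The conditional mean of $\Sigma_kF$ under $\nu$, given $N_r=n$, is
\[
n(n-1)\cdots(n-k+1)\,|V|^{-k}\int_{V^k}F .
\]
Hence the conditional mean of every element of $\cP$ is a polynomial in $n$. It follows
that $a(N_r)$ is a nonzero element of $L^2(\nu)$ orthogonal to $\cP$. So (c) fails.
\end{proof}

\begin{proof}[\bf Proof of (ii)]
We use a classical indeterminate density, of the type found by Stieltjes. Let
$\alpha=1/\kappa\in(0,1/2)$, and let $\Lambda_z$ be the Poisson field with intensity
$z\,dx$. Put
\[
\mu=\frac1Z\int_0^\infty\Lambda_z\,e^{-z^\alpha}\,dz,\qquad Z=\kappa\,\Gamma(\kappa).
\]
For $\operatorname{Re}b>0$ and $n\in\N_0$,
\begin{equation}\label{gam}
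\int_0^\infty z^ne^{-bz^\alpha}dz=\kappa\,\Gamma(\kappa(n+1))\,b^{-\kappa(n+1)} .
\end{equation}
With $b=1$ this gives $\rho^n=\Gamma(\kappa(n+1))/\Gamma(\kappa)\le C^nn^{\kappa n}$. In
particular (A.0) holds.

Mecke's formula for $\Lambda_z$ and integration by parts in $\R^d$ give
\[
(\nabla e_\phi,\nabla u)_\cH
=\int\la\Delta\phi-|\nabla\phi|^2,\xi\ra\,e_\phi\,u\,d\mu\qquad(u\in\cP_e).
\]
The factor multiplying $u$ belongs to $L^2(\mu)$. Suppose that $u_n\in\cP_e$,
$\|u_n\|\to0$ and $\nabla u_n\to v$. Then $v$ is orthogonal to $\nabla\cP_e$ and lies in
its closure, so $v=0$. Thus $\cE^\mu$ is closable on $\cP_e$, and (A.1) follows from
Theorem~\ref{t:1}(iii).

Now take $b=1+i\tan\pi\alpha=e^{i\pi\alpha}/\cos\pi\alpha$ in \eqref{gam}. The right side
is real, so
\begin{equation}\label{sti}
\int_0^\infty z^n\sin(z^\alpha\tan\pi\alpha)\,e^{-z^\alpha}dz=0\qquad(n\in\N_0).
\end{equation}
By the law of large numbers, $z(\xi)=\lim_{r\to\infty}N_r(\xi)/|S_r|$ equals $z$ for
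$\Lambda_z$-a.e.\ $\xi$. Hence $f(\xi)=\sin(z(\xi)^\alpha\tan\pi\alpha)$ is a nonzero
element of $L^2(\mu)$. Since $\int\Sigma_nF\,d\Lambda_z=z^n\int F$, the mean of each
element of $\cP$ under $\Lambda_z$ is a polynomial in $z$. By \eqref{sti}, $f$ is
orthogonal to $\cP$.
\end{proof}

\end{document}
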